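# MINIMAX DECONVOLUTION UNDER WEIGHTED $L_p$ LOSSES WITH NONINTEGRABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A bounded density of smoothness $k$ is observed through additive errors whose distribution is known and ordinary smooth of order $\beta$. Loss and smoothness are measured in the same weighted $L_p$-norm, $1\le p<\infty$. For integrable weights, Fan (1991a) estimated the $l$th derivative at the rate $n^{-(k-l)/(2k+2\beta+1)}$. We determine the minimax risk, up to constant factors, for every weight whose integrals over unit intervals are bounded, provided that $\beta>1$. We do the same for all $\beta\ge0$ under a local regularity condition on the weight, which every integrable weight satisfies. In both cases the classical rate holds if and only if the integrals over unit intervals form an $\ell_q$ sequence, where $q=2/(2-p)$ for $p<2$ and $q=\infty$ for $p\ge2$. The optimal estimator thresholds a deconvolution kernel estimate, and uses knowledge of $k$ and of the weight. For each $\beta<1$ the regularity condition cannot be omitted.

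*Key words and phrases:* Deconvolution, minimax risks, thresholding, weighted $L_p$-norm, Wiener amalgams.

## 1. Introduction

Suppose that a random variable $X$ with density $f$ can be measured only with error. The data $Y_1,\dots,Y_n$ are independent copies of
$$Y=X+\varepsilon, \tag{1.1}$$
where $\varepsilon$ is independent of $X$ and has a known distribution $F_\varepsilon$ with characteristic function $\phi_\varepsilon$. The observations have density $f_Y=f*F_\varepsilon$.

When the whole curve $f$ is of interest, a weight function expresses where accuracy matters. By a weight we mean a locally integrable $w\ge0$ that is not almost everywhere zero. Put
$$\|u\|_{wp}=\Big(\int|u(x)|^pw(x)\,dx\Big)^{1/p},\qquad 1\le p<\infty.$$
As in Fan (1991a), let $\mathcal F_w(B)$, $B>0$, be the class of densities with
$$f\le B,\qquad \|f^{(m)}(\cdot+\delta)-f^{(m)}\|_{wp}\le B|\delta|^\alpha\quad\text{for all }\delta\neq0. \tag{1.2}$$
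Here $m\ge0$ is an integer, $0\le\alpha<1$, and $f^{(m-1)}$ is locally absolutely continuous if $m\ge1$. Write $k=m+\alpha$. The target is $Tf=\sum_{s=0}^lc_sf^{(s)}$, where $c_l\ne0$ and $l<k$. The minimax risk is
$$R_n(w)=\inf_{\hat T}\sup_{f\in\mathcal F_w(B)}E\|\hat T-Tf\|_{wp}.$$

Fan (1991a) proved that, for ordinary smooth errors of order $\beta$, deconvolution kernel estimates attain the rate
$$\rho_n=n^{-(k-l)/(2k+2\beta+1)} \tag{1.3}$$
if $w$ is integrable, and also if $w\equiv1$ and $p=2$. Global lower bounds are in Fan (1993). For the pointwise problem see Carroll and Hall (1988) and Fan (1991b).

Later work on these classes has concentrated on $w\equiv1$ and $l=0$. The rate (1.3) was attained adaptively by Comte and Lacour (2013) for $p=2$, and by Rebelles (2016) for $2\le p<\infty$. For $p<2$, densities spread thinly over a long range make the problem harder. This happens already without errors; see Hasminskii and Ibragimov (1990), Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). The results closest to ours are those of Lepski and Willer (2017, 2019). For unweighted deconvolution they found the exponent for all $1<p<\infty$, with upper and lower bounds that differ by logarithmic factors, and they showed that uniform consistency fails for $p=1$. Their theory is adaptive and covers anisotropic multivariate classes, which we do not treat.

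We know of no earlier determination of $R_n(w)$ for general nonintegrable weights. This paper asks which weights permit the rate (1.3), and what replaces that rate for the others. The answer can depend on the fine structure of $w$ as well as on its decay.

We now describe the estimator. Write $\phi_u(t)=\int e^{\mathrm itx}u(x)\,dx$. Fix $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m$. The deconvolution kernel estimate (Stefanski and Carroll (1990), Fan (1991a)) is
$$\hat T_h(x)=\frac1n\sum_{i=1}^nM_h(x-Y_i),\qquad M_h(x)=\frac1{2\pi}\int e^{-\mathrm itx}\sum_{s=0}^lc_s(-\mathrm it)^s\,\frac{\phi_K(ht)}{\phi_\varepsilon(t)}\,dt. \tag{1.4}$$
We take $h$ in $\mathcal H=\{1,\frac12,\frac14,\dots\}$ and write throughout
$$\tau=\tau(h)=nh^{2\beta+1}.$$
Call $I_j=[j,j+1)$ a *cell* and $J_i=[ih,(i+1)h)$ a *bin*. Within each cell, rank the $1/h$ bins in decreasing order of $\int_{J_i}w$. Our estimator is
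$$\tilde T_h(x)=\hat T_h(x)\,1\{h^l|\hat T_h(x)|>\lambda(x)\}, \tag{1.5}$$
where
$$\lambda(x)=rh/\tau\quad\text{on a bin of rank }r. \tag{1.6}$$
For locally regular weights the constant threshold $\lambda\equiv1/\tau$ suffices. Thresholding is a standard device in density estimation (Donoho, Johnstone, Kerkyacharian and Picard (1996)). The choice (1.6) is what allows it to handle irregular weights without a logarithmic loss.

## 2. Main Results

Put
$$a_j=\int_{I_j}w,\qquad \|u\|_*=\sum_j\sup_{I_j}|u|,\qquad q=\begin{cases}2/(2-p),&p<2,\\ \infty,&p\ge2.\end{cases}$$
The norm $\|\cdot\|_*$ is a Wiener amalgam norm (Fournier and Stewart (1985)). The following conditions will be used, with $\beta\ge0$ and positive constants $d_0,d_1,t_0$.

E1) $|\phi_\varepsilon(t)|\ge d_0(1+|t|)^{-\beta}$ for all $t$.

E2) For $|t|\ge t_0$, $\phi_\varepsilon$ is continuously differentiable and $|\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|\le d_1|t|^{-\beta}$.

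E3) $\beta\ge1$, and $\varepsilon$ has a density $g$ with $\|g\|_*<\infty$.

W) $\sum_j\int_{I_j}(w-d_2a_j)_+<\infty$ for some $d_2\ge0$.

Conditions E1) and E2) hold for Gamma errors of shape $\beta$, for double exponential errors with $\beta=2$, and for $\varepsilon\equiv0$ with $\beta=0$. Condition W) holds if $w$ is integrable, or if $w\le d_2a_j$ on each $I_j$, or if $w$ has bounded variation outside a compact set. Condition E3) holds for exponential errors, and it is automatic when $\beta>1$.

**Lemma 1.** *If* E2) *holds with $\beta>1$, then* E3) *holds.*

When $(a_j)$ is bounded we normalize $w$ so that
$$\sup_ja_j=1. \tag{2.1}$$
This multiplies the loss by a constant and places the class between two classes (1.2) with other values of $B$. The rates below do not depend on $B$, so no generality is lost.

Let $\mathcal A_n(h)$ be the set of functions $A\ge0$ that are constant on each bin and satisfy
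$$\int A\le1,\qquad \tau\sum_j\sup_{I_j}A^2\le1. \tag{2.2}$$
One may think of $A$ as the amplitude of a perturbation oscillating at scale $h$. The first constraint allows a density to carry the perturbation. The second allows enough mass to be placed in the cells to hide it in the sampling noise. Define
$$\Phi_n(h)=\sup_{A\in\mathcal A_n(h)}\|A\|_{wp},\qquad h_n=\min\{h\in\mathcal H:\Phi_n(h)\le h^k\}. \tag{2.3}$$

Under (2.1) we have $\|u\|_{wp}\le\|u\|_*$, and so $\Phi_n(h)\le1/h$. Multiples of $1_{I_j}$ show that $\Phi_n(h)\ge\min(1,\tau^{-1/2})$. Hence $h_n$ is well defined, and
$$nh_n^{2k+2\beta+1}\ge1,\qquad\text{in particular }\ \tau(h_n)\ge1. \tag{2.4}$$

**Theorem 1.** *Assume* E1) *and* E2)*, and let $\beta>1$ or, more generally, let* E3) *hold. There are constants $c,C>0$, independent of $n$ and $w$, such that for every weight satisfying* (2.1) *and every $n\ge1$,*
$$c\,h_n^{k-l}\le R_n(w)\le\sup_{f\in\mathcal F_w(B)}\big(E\|\tilde T_{h_n}-Tf\|_{wp}^p\big)^{1/p}\le C\,h_n^{k-l},$$
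*where the threshold is* (1.6)*. The upper bound needs only* E1) *and* E3)*. The lower bound needs only* E2)*, with any $\beta\ge0$.*

Under W) every $\beta\ge0$ is allowed, and the rate depends only on the largest of the $a_j$. For $\tau\ge1$ put $\Lambda(\tau)=1$ if $p\ge2$, and
$$\Lambda(\tau)=\sup_{S\subset\mathbb Z,\ |S|\le\tau}\Big(\sum_{j\in S}a_j^q\Big)^{1/(pq)}\quad\text{if }p<2.$$

**Theorem 2.** *Assume* E1) *and* E2) *with $\beta\ge0$, and let $w$ satisfy* (2.1) *and* W)*. Let $\bar h_n$ be the smallest $h\in\mathcal H$ with $\tau\ge1$ and $\tau^{-1/2}\Lambda(\tau)\le h^k$. Then*
$$R_n(w)\asymp\bar h_n^{k-l}\asymp h_n^{k-l}.$$
*The estimator $\tilde T_{\bar h_n}$ with $\lambda\equiv1/\tau$ has maximal risk $O(\bar h_n^{k-l})$, and this upper bound does not need* E2)*.*

The next result identifies the condition that replaces integrability.

**Theorem 3.** *Assume* E1)*,* E2)*, and either* E3) *or* W)*. Suppose that $\mathcal F_w(B/2)$ is nonempty, as it always is when $(a_j)$ is bounded. If $(a_j)\in\ell_q$, then $R_n(w)\asymp\rho_n$. If $(a_j)\notin\ell_q$, then $R_n(w)/\rho_n\to\infty$.*

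Finally, neither the restriction on $\beta$ nor the nonlinear step in (1.5) can simply be removed. Let
$$w_0=\sum_{j\ge1}e^j\,1_{[j,\,j+e^{-j})},$$
so that $a_j=1$ for $j\ge1$.

**Proposition 1.** (i) *Let $\varepsilon$ be Gamma with shape $0<\beta<1$, or let $\varepsilon\equiv0$ and $\beta=0$. For $p=2$ and large $n$,*
$$R_n(w_0)\ge c\,n^{-(k-l)/(2k+\beta+2)}.$$
*Thus $R_n(w_0)/\rho_n\to\infty$, although $(a_j)\in\ell_q$ and $h_n^{k-l}\asymp\rho_n$.*

(ii) *Let $\phi_\varepsilon(t)=(1+t^2)^{-1}$, $w\equiv1$, $Tf=f$, $k\ge1$ and $1<p<2$. For large $n$, every estimator $n^{-1}\sum_iM(x-Y_i)$ with nonrandom $M\in L_p$ has maximal risk at least $c\,n^{-(p-1)k/(kp+3p-1)}$. This is of larger order than $R_n(w)\asymp n^{-(p-1)k/(kp+5p-5)}$.*

**Remark 1.** The two cases treated by Fan (1991a) are $(a_j)\in\ell_1$, and $w\equiv1$ with $p=2$. Both satisfy W), and his conditions on the error imply E1). His rates therefore follow from the upper bound in Theorem 2, which places no condition on $\phi_\varepsilon'$. Since $q\ge2$, the condition in Theorem 3 is strictly weaker than integrability for every $p$.

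**Remark 2.** Let $1\le p<2$, and assume E1) and E2). The theorems give the following rates.

| weight | order of $R_n(w)$ |
|---|---|
| $(1+\lvert x\rvert)^{-\gamma}$, $\gamma>1-p/2$ | $n^{-\frac{k-l}{2k+2\beta+1}}$ |
| $(1+\lvert x\rvert)^{-\gamma}$, $\gamma=1-p/2$ | $\big(n^{-1}(\log n)^{(2-p)/p}\big)^{\frac{k-l}{2k+2\beta+1}}$ |
| $(1+\lvert x\rvert)^{-\gamma}$, $0\le\gamma<1-p/2$ | $n^{-\frac{(p-1+\gamma)(k-l)}{kp+(2\beta+1)(p-1+\gamma)}}$ |
| $w_0$, with $\beta>1$ | $n^{-\frac{(p-1)(k-l)}{kp+2\beta(p-1)+1}}$ |

The first three rows follow from $\Lambda(\tau)^{pq}\asymp\sum_{1\le j\le\tau}j^{-\gamma q}$. For $\gamma=l=0$ the exponent is that of Lepski and Willer (2017, 2019).

For the last row, let $\tau\ge1$ and $t_j=\sup_{I_j}A$. Hölder's inequality and (2.2) give
$$\|A\|_{wp}^p\le\Big(\sum t_j\Big)^{2-p}\Big(\sum t_j^2\Big)^{p-1}\le h^{p-2}\tau^{1-p}.$$
Half of this bound is reached by taking $A=h/\tau$ on $\lfloor\tau/h^2\rfloor$ bins $[j,j+h)$ with $j$ large. The weight $1_{[1,\infty)}$ has the same $a_j$ as $w_0$, but has the rate of the third row with $\gamma=0$. So for $\beta>1$ the sequence $(a_j)$ decides whether the classical rate holds, but need not determine the rate when it fails.

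**Remark 3.** We do not find the exact rate when $(a_j)$ is unbounded, or when E3) and W) both fail. Adaptation to unknown $k$ is not considered.

## 3. Proofs

Unless stated otherwise, the constants $c,C$ may depend on $p,m,\alpha,B,T,K$ and $F_\varepsilon$, but not on $n,h,f$ or $w$. A translate of a cell meets at most two cells, so
$$\|u(\cdot+\delta)\|_*\le2\|u\|_*,\qquad\|u_1*u_2\|_*\le2\|u_1\|_1\|u_2\|_*. \tag{3.1}$$
Fix a real Schwartz function $\zeta$ with $\phi_\zeta=1$ on $[-t_0-1,t_0+1]$.

**Proof of Lemma 1.** Take $0\le\vartheta\in C_c^\infty(-1,1)$ with $\sum_{r\in\mathbb Z}\vartheta(t-r)=1$, and let $g_r$ have Fourier transform $\phi_\varepsilon(t)\vartheta(t-r)$. Since $\phi_\varepsilon$ is integrable, $\varepsilon$ has the density $g=\sum_rg_r$. Each $g_r$ is integrable, being the convolution of $F_\varepsilon$ with a Schwartz function. For $|r|\ge t_0+2$, the Cauchy–Schwarz inequality, Parseval's identity and E2) give
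$$\|g_r\|_1\le C\Big(\int(1+x^2)|g_r|^2\Big)^{1/2}\le C|r|^{-\beta}.$$
Also $g_r=g_r*(e^{-\mathrm irx}\zeta)$, so $\|g_r\|_*\le2\|\zeta\|_*\|g_r\|_1$ by (3.1). These bounds are summable in $r$. ∎

Both upper bounds start from the next lemma.

**Lemma 2.** *Assume* E1)*. Let $f\in\mathcal F_w(B)$ and $\xi=h^l(\hat T_h-E\hat T_h)$. There are functions $u,v\ge0$, with $u$ constant on bins, such that $u+v\le C$, $\int(u+v)\le C$, and*
$$E\xi^2\le v/\tau,\qquad E|\xi|^s\le C_s\big\{(v/\tau)^{s/2}+(v/\tau)(h^\beta/\tau)^{s-2}\big\}\quad(s\ge2). \tag{3.2}$$
*For any positive threshold function $\lambda$,*
$$h^{lp}E\|\tilde T_h-Tf\|_{wp}^p\le C\Big[h^{kp}+\int\min(u,\lambda)^pw+\int E\big(|\xi|^p1\{|\xi|>\lambda/2\}\big)w\Big]. \tag{3.3}$$
*Under* E3)*, moreover, $\|v\|_*\le C$.*

**Proof.** With $K_h=h^{-1}K(\cdot/h)$ we have $E\hat T_h=(TK_h)*f=K_h*Tf$. The bias is treated as in Lemma 1 of Fan (1991a). For $s<m$, Taylor's formula expresses $(K_h*f^{(s)}-f^{(s)})(x)$ as
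$$\int\!\!\int_0^1K(y)\frac{(-hy)^{m-s}(1-z)^{m-s-1}}{(m-s-1)!}\{f^{(m)}(x-zhy)-f^{(m)}(x)\}\,dz\,dy.$$
For $s=m$ it equals $\int K(y)\{f^{(m)}(x-hy)-f^{(m)}(x)\}dy$. By Minkowski's inequality and (1.2),
$$\|E\hat T_h-Tf\|_{wp}\le Ch^{k-l}. \tag{3.4}$$

By E1), the Fourier transform of $h^lM_h$ is bounded by $Ch^{-\beta}(1+|ht|)^{l+\beta}|\phi_K(ht)|$. Hence
$$\|h^lM_h\|_\infty\le Ch^{-\beta-1},\qquad\|h^lM_h\|_2^2\le Ch^{-2\beta-1}.$$
Put $v=h^{2\beta+1}(h^lM_h)^2*f_Y$. Then $\int v\le C$, and $v\le C$ because $f_Y\le B$. Under E3), (3.1) gives $\|v\|_*\le C$.

The variable $\xi(x)$ is a sum of independent centered variables $Z_i$, with $|Z_i|\le Ch^\beta/\tau$ and $\sum EZ_i^2\le v(x)/\tau$. So (3.2) follows from the inequality of Rosenthal (1970),
$$E\Big|\sum Z_i\Big|^s\le C_s\Big\{\Big(\sum EZ_i^2\Big)^{s/2}+\sum E|Z_i|^s\Big\},\qquad s\ge2.$$

On $J_i$ put $u=h^{-1}\int_{J_{i-1}\cup J_i\cup J_{i+1}}f$. Then $u\le3B$ and $\int u=3$, and $\theta=h^lE\hat T_h$ satisfies $|\theta|\le Cu$. We claim that
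$$|h^l\tilde T_h-\theta|\le3\min(|\theta|,\lambda)+3|\xi|1\{|\xi|>\lambda/2\}. \tag{3.5}$$
If $|\theta+\xi|\le\lambda$, the left side is $|\theta|\le\lambda+|\xi|$. This is at most $3\lambda/2$ when $|\xi|\le\lambda/2$, and at most $3|\xi|$ otherwise. If $|\theta+\xi|>\lambda$, the left side is $|\xi|$, and $|\xi|\le\lambda/2$ forces $|\xi|\le\min(|\theta|,\lambda)$. This proves (3.5), which with (3.4) yields (3.3). ∎

The lower bounds use the hypercube method of Assouad (1983). The use of a heavy-tailed background density, with Parseval's identity to bound a $\chi^2$-distance, comes from Fan (1991b, 1993). Let $P(x)=\{\pi(1+x^2)\}^{-1}$.

**Lemma 3.** *Assume* E2)*, and let $w$ be any weight for which $\mathcal F_w(B/2)$ is nonempty. There is $h_0\in\mathcal H$, $h_0\le1/2$, depending only on $T$, with the following property. Let $h\le h_0$, let $A\in\mathcal A_n(h)$ have bounded support, and put*
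$$b_j=\tau\sup_{I_j}A^2,\qquad b=\sum_jb_jP(\cdot-j).$$
*Suppose that for some $L$ and all $\delta$,*
$$A\le L,\qquad\|A(\cdot+\delta)\|_{wp}\le Lh^k(1+|\delta|)^\alpha,\qquad\|b(\cdot+\delta)\|_{wp}\le L(1+|\delta|)^\alpha. \tag{3.6}$$
*Then $R_n(w)\ge ch^{-l}\|A\|_{wp}$, where $c>0$ may depend on $L$ but not on $A$.*

**Proof.** We may assume $\|A\|_{wp}>0$. Let $N=\lceil\beta\rceil$. Choose $\psi\in C_c^\infty(-1,2)$ equal to $x^l/l!$ on $[0,1]$ and with vanishing moments of orders $0,\dots,N$. The moments can be adjusted on $(1,2)$. Choose $\bar\psi\in C_c^\infty(-1,2)$ with $\bar\psi\ge2|\psi|$. Put $\psi_i(x)=\psi(x/h-i)$, and define $\bar\psi_i$ likewise. On $J_i$ we have $h^lT\psi_i=c_l+O(h)$. Fix $h_0$ so that $|T\psi_i|\ge|c_l|h^{-l}/2$ on $J_i$ for $h\le h_0$.

Let $A_i$ be the value of $A$ on $J_i$, and let $\mu_i=\int_{J_i}w$. For one of the residue classes modulo 3, the set $\mathcal I$ of its members with $A_i>0$ satisfies $\sum_{i\in\mathcal I}A_i^p\mu_i\ge\|A\|_{wp}^p/3$. Take $f_0\in\mathcal F_w(B/2)$ and a small $\kappa>0$. For $\omega\in\{-1,1\}^{\mathcal I}$ define
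$$D_\omega=\sum_{i\in\mathcal I}A_i(\bar\psi_i+\omega_i\psi_i),\qquad f_\omega=\kappa(b+D_\omega)+\Big\{1-\kappa\int(b+D_\omega)\Big\}f_0.$$
The terms of $D_\omega$ are nonnegative and have disjoint supports. The integral does not depend on $\omega$, and is at most $C$ by (2.2). So for small $\kappa$, $f_\omega$ is a density bounded by $B$.

*Smoothness.* We have
$$|D_\omega^{(r)}|\le Ch^{-r}\{A(\cdot-h)+A+A(\cdot+h)\},\qquad|b^{(r)}|\le Cb\qquad(r=m,m+1).$$
Let $(U,\eta)$ be either $(D_\omega,h)$ or $(b,1)$. By (3.6),
$$\|U^{(r)}(\cdot+\delta)\|_{wp}\le C\eta^{k-r}(1+|\delta|)^\alpha,\qquad r=m,m+1. \tag{3.7}$$
Thus $\|U^{(m)}(\cdot+\delta)-U^{(m)}\|_{wp}$ is at most $C|\delta|\eta^{\alpha-1}$ for $|\delta|\le\eta$, and at most $C\eta^\alpha(1+|\delta|)^\alpha$ for $|\delta|>\eta$. Both bounds are at most $C|\delta|^\alpha$. Hence $f_\omega\in\mathcal F_w(B)$ for small $\kappa$.

*Distances.* Put $Q=P*F_\varepsilon$. Since $F_\varepsilon$ gives positive mass to some bounded interval, $Q\ge cP$. We show that
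$$\int\frac{(\psi_i*F_\varepsilon)^2}{Q(\cdot-j)}\le Ch^{2\beta+1}\qquad\text{whenever }J_i\subset I_j. \tag{3.8}$$
Translations of length at most one change $Q$ by a bounded factor, so it suffices to take $i=j=0$. Write $\psi_0*F_\varepsilon=u_1+u_2$, where $u_1=\psi_0*\zeta*F_\varepsilon$. Taylor's formula and the vanishing moments give $|\psi_0*\zeta|\le Ch^{N+2}P$. Hence $|u_1|\le Ch^{N+2}Q$, and $\int u_1^2/Q\le Ch^{2N+4}$.

The Fourier transform of $u_2$ is $h\phi_\psi(ht)\{1-\phi_\zeta(t)\}\phi_\varepsilon(t)$. By E2), this function and its derivative are bounded by $Ch\{|\phi_\psi(ht)|+|\phi_\psi'(ht)|\}|t|^{-\beta}$. Therefore
$$\int\frac{u_2^2}{Q}\le C\int(1+x^2)u_2^2\le Ch^{2\beta+1}\int\big(|\phi_\psi|^2+|\phi_\psi'|^2\big)|t|^{-2\beta}dt.$$
The last integral is finite, because $\phi_\psi$ and $\phi_\psi'$ are $O(|t|^N)$ at zero and decrease rapidly. This proves (3.8).

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$, and that $J_i\subset I_j$. Since $f_\omega*F_\varepsilon\ge\kappa b_jQ(\cdot-j)$ and $b_j\ge\tau A_i^2$,
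$$\int\frac{(f_{\omega'}*F_\varepsilon-f_\omega*F_\varepsilon)^2}{f_\omega*F_\varepsilon}\le\frac{C\kappa A_i^2h^{2\beta+1}}{b_j}\le\frac{C\kappa}n. \tag{3.9}$$
Choose $\kappa$ so that this is at most $1/(2n)$. The two sample distributions then have $\chi^2$-distance at most $e^{1/2}-1<1$. Their total variation distance is therefore at most $1/2$.

*Risk.* On $J_i$, $i\in\mathcal I$, the function $Tf_\omega$ depends on $\omega$ only through $\omega_i$. Its two versions are at distance at least $\kappa|c_l|h^{-l}A_i\mu_i^{1/p}$ in $L_p(J_i,w)$. Given an estimator $\hat T$, let $\hat\omega_i$ select the nearer version. Then
$$\|\hat T-Tf_\omega\|_{wp}\ge ch^{-l}\|A\|_{wp}Z^{1/p},\qquad Z=\frac{\sum_{\mathcal I}A_i^p\mu_i1\{\hat\omega_i\ne\omega_i\}}{\sum_{\mathcal I}A_i^p\mu_i}\in[0,1].$$
When $\omega$ is uniformly distributed, the total variation bound shows that each event $\{\hat\omega_i\ne\omega_i\}$ has probability at least $1/4$. So $EZ^{1/p}\ge EZ\ge1/4$. ∎

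**Proof of Theorem 1.** *Upper bound.* Let $\tau\ge1$ and $\nu=\Phi_n(h)^p$. We show that both integrals in (3.3) are at most $C\nu$. The bound then follows on taking $h=h_n$ and using (2.4).

Let $\mu_{jr}$ be the integral of $w$ over the bin of rank $r$ in $I_j$, and put
$$W_{jr}=\mu_{j1}+\dots+\mu_{jr},\qquad\lambda_r=rh/\tau,\qquad e_r=rh\lambda_r=\tau\lambda_r^2\le1.$$
Let $A_{jr}$ equal $\lambda_r$ on the bins of ranks $1,\dots,r$ in $I_j$, and zero elsewhere. It contributes exactly $e_r$ to each constraint in (2.2), and $\|A_{jr}\|_{wp}^p=\lambda_r^pW_{jr}$. Let $r_j$ be the largest $r\le1/h$ for which
$$\lambda_r^pW_{jr}>2\nu e_r,$$
with $r_j=0$ and $A_{j0}=0$ if there is none.

We claim that $\sum_je_{r_j}\le1/2$. Otherwise, since each term is at most one, there is a finite set of cells over which the sum lies in $[1/2,1]$. The sum of the corresponding $A_{jr_j}$ belongs to $\mathcal A_n(h)$, and the $p$th power of its norm exceeds $\nu$. This contradicts (2.3).

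It follows that $\sum_jA_{jr_j}\in\mathcal A_n(h)$. Let $G$ be the union, over all $j$, of the bins of rank at most $r_j$ in $I_j$. Using $r\mu_{jr}\le W_{jr}$ for the remaining bins, we obtain
$$\int_G\lambda^pw\le\nu,\qquad\qquad\lambda_r^{p-1}\mu_{jr}\le2\nu h\quad(r>r_j). \tag{3.10}$$
Bound $\min(u,\lambda)^p$ by $\lambda^p$ on $G$ and by $u\lambda^{p-1}$ off $G$. Since $u$ is constant on bins, (3.10) gives
$$\int\min(u,\lambda)^pw\le\nu+2\nu\int u\le C\nu.$$

For the second integral in (3.3), put $t_j^2=\sup_{I_j}v/\tau$ and $s_j=\max(t_j,\lambda_1)$. By Lemma 2, $\tau\sum_jt_j^2\le C$. Since $\beta\ge1$, we have $h^\beta/\tau\le\lambda_1$, and (3.2) gives
$$E|\xi(x)|^{p+2}\le Ct_j^2s_j^p,\qquad x\in I_j. \tag{3.11}$$

Consider first the bins of $I_j$ with $\lambda_r\le t_j$. On them $s_j=t_j$, so $E|\xi|^p\le Ct_j^p$. There are at most $t_j\tau/h$ such bins. Let $A$ equal $t_j$ on these bins, for every $j$, and zero elsewhere. Both left sides in (2.2) are at most $\tau\sum t_j^2\le C$. A fixed multiple of $A$ therefore lies in $\mathcal A_n(h)$, and these bins contribute at most $C\|A\|_{wp}^p\le C\nu$.

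On the other bins $\lambda_r\ge s_j$, and (3.11) gives
$$E\big(|\xi|^p1\{|\xi|>\lambda_r/2\}\big)\le Ct_j^2s_j^p\lambda_r^{-2}\le C\lambda_r^p.$$
By (3.10), those inside $G$ contribute at most $C\nu$. Those outside $G$ contribute at most
$$C\nu h\sum_jt_j^2s_j^p\sum_{r:\,\lambda_r\ge s_j}\lambda_r^{-1-p}\le C\nu h\sum_j\frac{t_j^2}{\lambda_1}=C\nu\tau\sum_jt_j^2\le C\nu.$$
Here we used $\lambda_r=r\lambda_1$ and $\sum_{r\ge y}r^{-1-p}\le Cy^{-p}$ for $y\ge1$.

*Lower bound.* Let $P_\sigma=\sigma^{-1}P(\cdot/\sigma)$ with $\sigma\ge1$. By (2.1) and (3.1),
$$\|P_\sigma^{(r)}(\cdot+\delta)\|_{wp}\le C\sigma^{-r}\|P_\sigma\|_*\le C\sigma^{-r},\qquad r=m,m+1.$$
The increment in (1.2) is thus at most $C\sigma^{-m}\min(1,|\delta|/\sigma)\le C\sigma^{-k}|\delta|^\alpha$. Hence
$$P_\sigma\in\mathcal F_w(B/2)\quad\text{for all large }\sigma. \tag{3.12}$$

Take $h=h_0h_n$. Then $\Phi_n(h)>h^k$ by (2.3), and $\tau\ge h_0^{2\beta+1}$ by (2.4). Choose $A^*\in\mathcal A_n(h)$ with bounded support and $\|A^*\|_{wp}\ge\Phi_n(h)/2$, and put $A=h^kA^*/\Phi_n(h)$. Then $A\in\mathcal A_n(h)$ and $A\le\tau^{-1/2}\le C$. Since $\sum b_j\le1$, we also have $\|b(\cdot+\delta)\|_{wp}\le2\|P\|_*$.

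It remains to control the translates of $A$, and here we use the near-extremality of $A^*$. For each integer $i$, the function $A^*(\cdot+ih)/\sqrt2$ belongs to $\mathcal A_n(h)$. For $ih\le\delta<(i+1)h$,
$$A^*(\cdot+\delta)\le A^*(\cdot+ih)+A^*(\cdot+(i+1)h).$$
Thus $\|A(\cdot+\delta)\|_{wp}\le2\sqrt2\,h^k$ for all $\delta$. So (3.6) holds with $L$ independent of $n$ and $w$. Since $\|A\|_{wp}\ge h^k/2$, Lemma 3 gives $R_n(w)\ge ch_n^{k-l}$. ∎

**Proof of Theorem 2.** Here constants may also depend on $d_2$ and on the sum in W). Let $\tau\ge1$ and $\lambda\equiv1/\tau$. Define the increasing concave function
$$\Theta(z)=\begin{cases}z\tau^{-p/2},&p\ge2,\\ \min\{(z/\tau)^{p/2},\,z\tau^{1-p}\},&p<2.\end{cases}$$
Then $\min(u,\lambda)^p\le\Theta(u)$. Also $E(|\xi|^p1\{|\xi|>\lambda/2\})\le C\Theta(v)$. For $p\ge2$ this follows from (3.2) and $v\le C$. For $p<2$ it holds because the expectation is bounded both by $(E\xi^2)^{p/2}$ and by $(2\tau)^{2-p}E\xi^2$.

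Put $z=u+v$ and $z_j=\int_{I_j}z$, so that $\Theta(z)\le C\tau^{-p/2}$ and $\sum z_j\le C$. On $I_j$ we have $w\le d_2a_j+(w-d_2a_j)_+$. By W) and Jensen's inequality,
$$\int\Theta(z)w\le C\tau^{-p/2}+d_2\sum_ja_j\Theta(z_j).$$

For $p\ge2$ the right side is at most $C\tau^{-p/2}$. For $p<2$ write $\Lambda=\Lambda(\tau)\ge1$, and let $S=\{j:a_j^q>\Lambda^{pq}/\lfloor\tau\rfloor\}$. The definition of $\Lambda$ forces $|S|<\lfloor\tau\rfloor$. Off $S$ we have $a_j\le2\Lambda^p\tau^{p/2-1}$. Applying Hölder's inequality on $S$,
$$\sum_ja_j\Theta(z_j)\le\tau^{-p/2}\Lambda^p\Big(\sum z_j\Big)^{p/2}+2\Lambda^p\tau^{p/2-1}\tau^{1-p}\sum z_j\le C\tau^{-p/2}\Lambda^p.$$
For every $p$, (3.3) now yields
$$\big(E\|\tilde T_h-Tf\|_{wp}^p\big)^{1/p}\le Ch^{-l}\{h^k+\tau^{-1/2}\Lambda(\tau)\}. \tag{3.13}$$

Next we show that
$$\Phi_n(h)\ge\tau^{-1/2}\Lambda(\tau)\qquad(\tau\ge1) \tag{3.14}$$
for every weight satisfying (2.1). For $p\ge2$ this was noted after (2.3). For $p<2$, take any $S$ with $|S|\le\tau$ and $\sum_Sa_j^q>0$, and put
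$$A=\Big(\tau\sum_{j\in S}a_j^q\Big)^{-1/2}\sum_{j\in S}a_j^{q/2}1_{I_j}.$$
The second constraint in (2.2) holds with equality, and the first follows by the Cauchy–Schwarz inequality. Since $1+pq/2=q$, we have $\|A\|_{wp}^p=\tau^{-p/2}(\sum_Sa_j^q)^{1/q}$. This proves (3.14).

By (2.4) and (3.14), $\bar h_n$ exists and $\bar h_n\le h_n$. The lower bound of Theorem 1 and (3.13) give
$$ch_n^{k-l}\le R_n(w)\le C\bar h_n^{k-l}\le Ch_n^{k-l}.\qquad∎$$

**Proof of Theorem 3.** Suppose first that $(a_j)$ is bounded, and impose (2.1). The class $\mathcal F_w(B/2)$ is nonempty by (3.12), and $R_n(w)\asymp h_n^{k-l}$ by Theorem 1 or Theorem 2. For $A\in\mathcal A_n(h)$ and $t_j=\sup_{I_j}A$,
$$\|A\|_{wp}^p\le\sum a_jt_j^p\le\|a\|_{\ell_q}\Big(\sum t_j^2\Big)^{p/2}\le\|a\|_{\ell_q}\tau^{-p/2}. \tag{3.15}$$
If $a\in\ell_q$, then (3.15) and (2.4) give $h_n^{k-l}\asymp\rho_n$. If $a\notin\ell_q$, then $p<2$ and $\Lambda(\tau)\to\infty$ as $\tau\to\infty$. Since $\tau(h_n)\to\infty$ by (2.4), inequality (3.14) gives
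$$nh_n^{2k+2\beta+1}\ge\Lambda(\tau(h_n))^2\to\infty.$$

Now let $(a_j)$ be unbounded, and take $f_0\in\mathcal F_w(B/2)$. A density is not a polynomial, so $f_0^{(m)}$ is not almost everywhere constant. Hence there is $\chi\in C_c^\infty$ with $\int\chi=0$ such that $U=\chi*f_0^{(m)}\not\equiv0$. We have
$$U(x+\delta)=\int\chi(y)\{f_0^{(m)}(x+\delta-y)-f_0^{(m)}(x)\}\,dy,$$
so $\|U(\cdot+\delta)\|_{wp}=O((1+|\delta|)^\alpha)$. The continuous function $|U|$ is bounded away from zero on some interval. It follows that $a_j=O((1+|j|)^{\alpha p})$.

Given $H\ge1$, choose $j_1$ with $a_{j_1}\ge2H$. The supremum over $j$ of $a_j(1+|j-j_1|)^{-\alpha p}$ is finite. Let $j_0$ attain at least half of it, and put $\bar a=a_{j_0}$. Then
$$\bar a\ge H,\qquad a_j\le2\bar a(1+|j-j_0|)^{\alpha p}\quad\text{for all }j.$$
Because $(2-\alpha)p>1$, summation over cells gives
$$\|P(\cdot-j_0+\delta)\|_{wp}\le C\bar a^{1/p}(1+|\delta|)^\alpha, \tag{3.16}$$
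with $C$ independent of $H$.

Let $h$ be the largest element of $\mathcal H$ with $nh^{2k+2\beta+1}\le\bar a^{1/p}$. For large $n$ we have $h\le h_0$. Put $A=h^k\bar a^{-1/p}1_{I_{j_0}}$. Then $\|A\|_{wp}=h^k$, $A\le1$ and $b_{j_0}\le\bar a^{-1/p}\le1$, so $A\in\mathcal A_n(h)$. Since $1_{I_{j_0}}\le2\pi P(\cdot-j_0)$, (3.16) yields (3.6) with $L$ independent of $H$. By Lemma 3,
$$\liminf_{n\to\infty}R_n(w)/\rho_n\ge cH^{(k-l)/\{p(2k+2\beta+1)\}}.$$
As $H$ is arbitrary, the ratio tends to infinity. ∎

**Proof of Proposition 1.** (i) Let $h$ be the largest element of $\mathcal H$ with $nh^{2k+\beta+2}\le1$. Let $A=h^{2k+1}$ on $\lfloor h^{-2k-2}\rfloor$ bins $[j,j+h)$ with $j\ge1$ and $e^{-j}\le h$, and let $A=0$ elsewhere. Then $A\le1$ and $\int A\le1$. With $w=w_0$,
$$\|A\|_{w2}^2\ge h^{2k}/2,\qquad\|A(\cdot+\delta)\|_{w2}^2\le2h^{2k}\quad\text{for all }\delta.$$

Repeat the proof of Lemma 3 with $b$ replaced by zero. The second constraint in (2.2) was used only to bound $\int b$, so only (3.9) needs a new argument. Since $f_\omega\ge\kappa A_i|\psi_i|$, the left side of (3.9) is at most $4\kappa A_i\|\psi_i*F_\varepsilon\|_1$.

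The Gamma density $g$ decreases on $(0,\infty)$, so $\|g(\cdot-y)-g\|_1=2F_\varepsilon(|y|)\le C|y|^\beta$. As $\int\psi=0$, this gives $\|\psi_i*F_\varepsilon\|_1\le Ch^{1+\beta}$. The same bound is immediate when $\varepsilon\equiv0$ and $\beta=0$. The left side of (3.9) is therefore at most $C\kappa h^{2k+\beta+2}\le C\kappa/n$, and $R_n(w_0)\ge ch^{k-l}$. The relation $h_n^{k-l}\asymp\rho_n$ follows from (3.15) and (2.4).

(ii) Let $\hat f$ be the estimator and $\Delta$ its maximal risk. Take $f=P_\sigma$, which is allowed by (3.12), and let $\sigma\to\infty$ with $n$ fixed. Then $\|P_\sigma\|_p\to0$. The distances between the $Y_i$ tend to infinity in probability, so $\|\hat f\|_p\to n^{1/p-1}\|M\|_p$ in probability. Fatou's lemma gives $\|M\|_p\le n^{1-1/p}\Delta$.

Now fix $f_0=P_\sigma\in\mathcal F_w(B/2)$. With $\psi_0=\psi(\cdot/h)$ as in Lemma 3, put
$$D=\kappa h^{k+2-1/p}(\psi_0-\psi_0'').$$
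Then $\int D=0$, $|D|\le C\kappa1_{[-1,2]}$, and $\|D^{(r)}\|_p\le C\kappa h^{k-r}$ for $r=m,m+1$. By the argument following (3.7), $f_0+D\in\mathcal F_w(B)$ for a fixed small $\kappa$. Moreover $\|D\|_p\ge ch^k$ for small $h$, and $D*F_\varepsilon=\kappa h^{k+2-1/p}\psi_0$.

The bias of $\hat f$ has norm at most $\Delta$ at both $f_0$ and $f_0+D$. Subtracting the two biases and applying Young's inequality,
$$ch^k\le\|D\|_p\le2\Delta+\|M\|_p\|D*F_\varepsilon\|_1\le\Delta\big(2+Cn^{1-1/p}h^{k+3-1/p}\big).$$
The choice $h=n^{-(p-1)/(kp+3p-1)}$ gives the lower bound. The order of $R_n(w)$ is that of Remark 2 with $\gamma=l=0$ and $\beta=2$, and $5p-5<3p-1$ for $p<2$. ∎
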